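\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\ q.e.d.\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{^{\mathsf{T}}}

\title{A Fourth-order Barrier for Local Minimizers of the Penalty
Finite-Element Transcription of Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty finite-element transcription turns an optimal control problem into
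an unconstrained non-linear program. Its global minimizers converge of high
order, but solvers return local ones. We determine what can be guaranteed for
all local minimizers that are bounded in $W^{1,\infty}$. The mesh is uniform of
size $h$, the degree is $d\ge3$, the penalty weight is $1/\omega\geq1$, and
integrals are evaluated exactly.

We consider smooth initial value problems without inequality constraints, whose
cost is strongly convex and whose dynamics are affine in the control. The
integral of the control may be prescribed. For every $d$ there is a threshold
at $\omega\sim h^4$. If $Kh^4\le\omega\to0$ with $K$ large, then bounded
stationary points accumulate only at KKT points. If $\omega\le c_0h^4$ with
$c_0$ small, then an example with a single KKT point has $2^{1/h}$ almost
feasible strict local minimizers with optimality gap at least $1/4$.

Consequently, for $d\ge4$ and problems with finitely many KKT points, all of
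which satisfy the second-order sufficient condition, the best order that can be
guaranteed for optimality gap and residual norm together is exactly four. For
dynamics that are not affine in the control, we give an example in which no
choice of $\omega$ makes all local minimizers converge.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
Let $\Omega:=(0,1)$. For a trajectory $y=(v,w)$ with values in
$\R^{n_v}\times\R^m$ we call $u:=\dot v$ the control. We study the optimal
control problem
\begin{subequations}\label{eqn:OCP}
\begin{align}
\min_{y}\quad & F(y):=\int_\Omega f(u,y,t)\dd t\\
\text{s.t.}\quad & b(y)=0\,,\\
& c(y):=\dot w-g(u,y,t)=0\quad\text{almost everywhere in }\Omega\,,
\end{align}
\end{subequations}
where either $b(y)=y(0)-y^0$ or $b(y)=\big(y(0)-y^0,\,v(1)-v^1\big)$. An
initial value problem with unconstrained control takes this form when $v$ is
defined as the integral of the control. It is the case of Neuenhofen's format
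\cite{N17} in which no auxiliary variables, and hence no barrier terms, occur.

Let $\cX:=H^1(\Omega)^{n_v+m}$ and
$r(y):=\|c(y)\|_{L^2(\Omega)}^2+|b(y)|^2$. The method of \cite{N17} minimizes
\begin{align}\label{eqn:Fomega}
F_\omega(y):=F(y)+\frac{\omega}{2}\,\|y\|_\cX^2+\frac1{2\omega}\,r(y)
\end{align}
over the space $\cX_h$ of continuous piecewise polynomials of degree at most
$d$ on a mesh of size $h$. We ask how accurate an arbitrary local minimizer of
$F_\omega$ in $\cX_h$ must be.

\paragraph{Integral penalty methods}
Penalizing the dynamics goes back to Balakrishnan \cite{Bal68}. Finite-element
versions were analysed by Chen, Mills, Sun and Yost \cite{CMSY83}, Hager
\cite{Hag90}, and Bochev and Gunzburger \cite{BG05}. It is known from the
linear-quadratic case that the error may deteriorate when $\omega$ is too small
relative to $h$. This effect is called locking.

Theorem~4.6 of \cite{N17} asserts that for $\omega=h^{d/2}$ and $4\le d\le30$
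every local minimizer has optimality gap and residual $r$ of order
$h^{(d-3)/4}$. Neuenhofen and Kerrigan \cite{NK18,NK20} proved rates under
weak assumptions, and the thesis \cite{N22} reaches the order of the best
approximation for smooth problems. These later proofs compare the computed
point with an approximation of a solution, so they need a point that is at
least nearly as good as that competitor. The thesis also comments on local
minimizers \cite[Section~11-3-8]{N22}. We know of no valid result that covers
all of them.

\paragraph{Local minimizers in practice}
Non-linear programming solvers deliver local minimizers or just stationary
points, and a discretization can create such points. Harzer, De Schutter and
Diehl \cite{HDD25} show spurious minimizers of collocation that have a large
integration error. Autran \cite{Aut26} obtains them from the quadrature of the
cost. Both give their examples at a fixed step size. The minimizers that we
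construct exist on arbitrarily fine meshes, and their exact residual $r$ tends
to zero with $\omega$.

\paragraph{Scope of the paper}
We work with uniform meshes, $d\geq3$, smooth data, a cost that is strongly
convex in $u$, and discrete trajectories that are bounded in $W^{1,\infty}$.

First, if $g$ is not affine in $u$, then a guarantee for all local minimizers
is impossible in general (Theorem~\ref{thm:nonaffine}).

Second, if $g$ is affine in $u$, then spurious local minimizers can exist for
$\omega\le c_0h^4$ (Theorem~\ref{thm:traps}), whereas for $Kh^4\le\omega\to0$
all bounded stationary points approach KKT points (Theorem~\ref{thm:conv}). The
exponent does not depend on $d$. Since the penalty causes an error of size
$\omega$, the best order that can be guaranteed for problems with finitely many
KKT points, all regular, is exactly four for every $d\ge4$
(Theorem~\ref{thm:barrier}). In particular, the choice $\omega=h^{d/2}$ is
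above the threshold for $d\le7$ and below it for $d\geq9$.

The exponent four does not come from a perturbation argument. When the control
oscillates within an element, the part of the residual that $\dot w$ cannot
absorb has size $h$. It contributes a non-convex term of size $h^2/\omega$ to
$F_\omega$, which is small only for $\omega\gg h^2$. We gain two more powers of
$h$ from an explicit direction that decreases this term and every convex cost
at the same time (Lemma~\ref{lem:M}).

\paragraph{Structure}
Section~2 fixes assumptions and notation. Section~3 constructs the spurious
minimizers. Section~4 proves convergence above the threshold and deduces the
order barrier. Section~5 shows that the lower bound persists under the
quadrature rule of \cite{N17}.

\section{Parameters of the problem and the method}

\paragraph{Assumptions on the problem}
The functions $f$ and $g$ are $C^\infty$. We use two conditions.
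\begin{enumerate}[({A}1)]
\item There is $\alpha>0$ with $\partial_u^2f\succeq\alpha I$ everywhere.
\item $g(u,y,t)=A(y,t)\,\hat u$ for a matrix function $A$, where
$\hat u:=(1,u)$.
\end{enumerate}
Let $B:=(c,b)$, with values in the product $\cY$ of $L^2(\Omega)^m$ and a
Euclidean space, so that $r=\|B\|_\cY^2$. A feasible $y^\star\in W^{1,\infty}$
is a \emph{KKT point} if there is $\Lambda^\star=(\lambda^\star,\nu^\star)$ with
$\lambda^\star\in L^\infty$ such that $L:=F+\langle\Lambda^\star,B\rangle_\cY$
satisfies $L'(y^\star)=0$. It is \emph{regular} if $L''(y^\star)$ is
$\cX$-coercive on the kernel of $B'(y^\star)$. This is the usual second-order
sufficient condition.

The map $B'(y^\star):\cX\to\cY$ is onto. Indeed, one can take the $v$-component
affine in $t$ and solve a linear differential equation for the $w$-component.
Hence the multiplier is unique. Under (A1) and (A2) the KKT conditions can be
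solved for $u$ and become a smooth differential equation, so $y^\star$ and
$\lambda^\star$ are smooth.

\paragraph{Method-parameters}
The mesh has $N$ elements of length $h=1/N$. We fix $d\ge3$ and allow any
$0<\omega\le1$. Stationary points and local minimizers are those of $F_\omega$
in $\cX_h$. A trajectory is \emph{$R$-bounded} if
$\|y\|_\infty+\|\dot y\|_\infty\le R$. Constants $C$, and those in the symbol
$\cO$, depend only on the problem, on $d$ and on $R$.

\paragraph{Notation for the analysis}
Let $\kappa:=h/2$. On an element $T$ with midpoint $t_T$ we write
$t=t_T+\kappa s$ with $s\in[-1,1]$. A prime on a function of $s$ denotes
$\mathrm{d}/\mathrm{d}s$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to
$L^2(-1,1)$, and with the index $\Omega$ they refer to $L^2(\Omega)$. The
maximum norm on $T$ is $|\cdot|_T$, and a bar denotes the elementwise mean.

We write $\cP_k$ for the polynomials of degree at most $k$, and
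$\varphi\in\cP_k+\cO(\eta)$ if $\varphi$ is within $C\eta$ of $\cP_k$ in the
maximum norm. The elementwise $L^2$-projection onto $\cP_{d-1}$ is $\Pi$, and
$\Pi^\perp:=I-\Pi$. Both are bounded in the maximum norm. We use the
equivalence of norms on polynomials of bounded degree without comment.

\section{Spurious local minimizers}

On each element $\dot w$ lies in $\cP_{d-1}$, so a large penalty pushes $g$
towards $\cP_{d-1}$. Suppose that $g$ is a product of two polynomials, one of
which has degree at least $d$. Then $g\in\cP_{d-1}$ only if the other factor
vanishes. In this way the discretization can enforce equations that are not
part of the problem.

\paragraph{Two kinds of auxiliary states}
Most states $w_k$ of our examples start at zero and appear in neither $f$ nor
$g$. They can be eliminated.

\begin{lem}[Elimination of a state]\label{lem:elim}
For $G\in L^\infty(\Omega)$ the minimum of
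\[
\frac\omega2\|w\|_{H^1}^2+\frac1{2\omega}\big(\|\dot w-G\|_\Omega^2+w(0)^2\big)
\]
over scalar finite-element functions $w$ equals
$\frac1{2\omega}\|\Pi^\perp G\|_\Omega^2+\frac12(G,SG)_\Omega$. Here $S$ is
linear and symmetric, and $\|SG\|_\infty\le C\omega\|G\|_\infty$. The minimizer
is unique and satisfies $\|w\|_{W^{1,\infty}}\le C\|G\|_\infty$.
\end{lem}
\begin{pf}
We have
$\|\dot w-G\|_\Omega^2=\|\Pi^\perp G\|_\Omega^2+\|\dot w-\Pi G\|_\Omega^2$.
After the first term is split off, the minimum is a quadratic form in $G$ with
gradient $SG=(\Pi G-\dot w)/\omega$. Comparison with $\int_0^t\Pi G$ gives
$\|w\|_{H^1}^2\le2\|G\|_\Omega^2$. Test functions that vanish at $t=0$ give
$SG=\omega\big(\dot w+\Pi\int_t^1w\big)$. Equating the two expressions yields
$(1+\omega^2)\dot w=\Pi G-\omega^2\,\Pi\int_t^1w$, and the bounds follow.
\end{pf}

Each example also has one state $w_*$ with $\dot w_*=0$ and $w_*(0)=0$, which
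otherwise enters only through a term $\frac12(w_*-1)^2$ in $f$. Its part of
$F_\omega$ is a separate strictly convex quadratic. So at every stationary
point $w_*$ is the minimizer of that part.

\begin{lem}[Error caused by the penalty]\label{lem:bias}
This minimizer satisfies $\|w_*\|_\infty\le4\omega$ and
$\|\dot w_*\|_\infty\le C$. Its residual
$r_*:=w_*(0)^2+\|\dot w_*\|_\Omega^2$ satisfies
$\omega/4\le\sqrt{r_*}\le3\omega$.
\end{lem}
\begin{pf}
We have $\|w_*\|_\infty\le\sqrt{2r_*}$. Comparison with the zero function gives
$r_*/(2\omega)\le\int w_*\le\sqrt{2r_*}$, hence
$\sqrt{r_*}\le2\sqrt2\,\omega$. Test functions that vanish at $t=0$ give
$(\omega^{-1}+\omega)\dot w_*=\Pi\int_t^1\big(1-(1+\omega)w_*\big)$, which
bounds $\dot w_*$. The test function $1$ gives
$w_*(0)/\omega=1-(1+\omega)\int w_*\ge1-2\sqrt{2r_*}$. Therefore
$\sqrt{r_*}\ge\omega/(1+2\sqrt2)$.
\end{pf}

\paragraph{Dynamics that are non-linear in the control}
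For $u=(u_1,\dots,u_{d-1})$ and $\varepsilon>0$ consider
\begin{equation}\label{eqn:N}
\begin{aligned}
\min\quad&\frac12\int_\Omega(u_2-1)^2+\varepsilon|u|^2+(w_*-1)^2\dd t\\
\text{s.t.}\quad&\dot w_k=u_{d-1}^2\,(u_{k+1}-u_1u_k)\quad(1\le k\le d-2)\,,
\qquad\dot w_*=0\,,\qquad y(0)=0\,.
\end{aligned}
\end{equation}
This problem satisfies (A1). The multipliers of the states $w_k$ vanish. So
there is exactly one KKT point $y^\star$, and it is regular and globally
optimal. Its control $u^\star$ is the constant minimizer of
$(u_2-1)^2+\varepsilon|u|^2$.

\begin{thm}[Failure for every penalty parameter]\label{thm:nonaffine}
There are $\varepsilon,\omega_0,R>0$, depending only on $d$, with the following
property. For all $N$ and all $\omega\le\omega_0$, problem \eqref{eqn:N} has at
least $2^N$ $R$-bounded local minimizers $y_h$ with
\[
F(y_h)-F(y^\star)\ge\tfrac15\,,\qquad r(y_h)\le C\omega\,.
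\]
For all $\omega\le1$, every stationary point has $\sqrt{r}\ge\omega/4$.
\end{thm}
\begin{pf}
The last claim is Lemma~\ref{lem:bias}. For $u\in\cP_{d-1}^{\,d-1}$ let
$G_k(u)$ be the right-hand sides in \eqref{eqn:N}, and let
\[
j(u):=\frac14\big(\|u_2-1\|^2+\varepsilon\|u\|^2\big)\,,\qquad
j_\omega(u):=j(u)+\frac1{4\omega}\sum_k\|\Pi^\perp G_k(u)\|^2.
\]
Let $\mathcal Z$ be the set on which all $\Pi^\perp G_k$ vanish. If
$u\in\mathcal Z$ and $\deg u_{d-1}=d-1$, then $u_{k+1}=u_1u_k$ for all $k$,
because $2d-2\ge d$. Hence $u_k=(a_1s+a_0)^k$. On this family, and for
$\varepsilon=0$,
\[
2j=\tfrac15a_1^4+2a_1^2a_0^2+a_0^4-\tfrac23a_1^2-2a_0^2+1\,.
\]
This function has non-degenerate local minima at $a_0=0$, $a_1^2=5/3$, where
$j=2/9$. They persist for small $\varepsilon>0$, while
$j(u^\star)\le\varepsilon/2$.

So we can fix $\varepsilon$ and two disjoint closed balls $\cB^\pm$ with
centres $u^\pm\in\mathcal Z$ such that $j-j(u^\star)\ge0.21$ on $\cB^\pm$, and
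$u^\pm$ is the only minimizer of $j$ on $\mathcal Z\cap\cB^\pm$. By compactness
there is $\delta>0$ such that $j_\omega\ge j(u^\pm)+\delta$ on
$\partial\cB^\pm$ for all small $\omega$.

By Lemma~\ref{lem:elim} it remains to minimize
\[
h\sum_Tj_\omega(u|_T)+\frac\omega2\|v\|_{H^1}^2+\frac{|v(0)|^2}{2\omega}
+\frac12\sum_k(G_k,SG_k)_\Omega\,.
\]
Choose a sign for each element. Minimize over $v(0)$ and over all $u$ for which
every $u|_T$ lies in the chosen ball. Comparison with $v(0)=0$ shows that
$v(0)$ is bounded. Suppose that some $u|_T$ lies on the boundary of its ball,
and replace it by the centre. The first term decreases by at least $\delta h$,
and the others change by $\cO(\omega h)$. For small $\omega$ this is a
contradiction, so we have found a local minimizer.

Its gap is at least $0.21-4\omega$, and it is bounded by
Lemmas~\ref{lem:elim} and~\ref{lem:bias}. Comparison with the centres gives
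$r\le C\omega$.
\end{pf}

Feasibility in the limit requires $\omega\to0$, and then the spurious
minimizers are present. Thus no choice of $\omega$ makes all local minimizers
converge. The growth of $g$ is not the cause, since cutting $g$ off for large
$|u|$ changes neither the KKT point nor these minimizers.

\paragraph{Dynamics that are affine in the control}
For $v=(v_0,\dots,v_{d-1})$ define
\begin{align*}
E_0(v,u)&:=v_0u_0-v_1u_1\,,\\
E_k(v,u)&:=v_{k+1}-v_ku_1\qquad(1\le k\le d-2)\,,\\
E_{d-1}(v,u)&:=3v_2u_1-2v_1u_2-v_1\,,
\end{align*}
and consider
\begin{equation}\label{eqn:E}
\begin{aligned}
\min\quad&\frac12\int_\Omega|u|^2+(w_*-1)^2\dd t\\
\text{s.t.}\quad&\dot w_k=v_{d-1}E_k(v,u)\quad(0\le k\le d-1)\,,\qquad
\dot w_*=0\,,\\
&y(0)=0\,,\qquad v(1)=0\,.
\end{aligned}
\end{equation}
This problem satisfies (A1) and (A2). The multipliers of the states $w_k$
vanish again, and the KKT conditions give $\ddot v=0$. Hence $y^\star=0$ is the
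only KKT point. It is regular and globally optimal.

On each element write $v=\kappa V(s)$. Then $u=V'$, and the right-hand sides
are $G_k=\kappa^2\,V_{d-1}E_k(V,V')$. The two closed curves
\begin{align}\label{eqn:loop}
V_k=\tfrac12(s^2-1)\,s^{k-1}\quad(1\le k\le d-1)\,,\qquad V_0=\pm V_1
\end{align}
vanish at $s=\pm1$ and satisfy $E_k(V,V')=0$ for all $k$. For $k=d-1$ this
reads $3s^2V_1-(3s^2-1)V_1-V_1=0$. The next lemma will show that a chain of
such curves is rigid.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $\delta V\in\cP_d^{\,d}$, let $\delta E_k$ be the derivative of $E_k(V,V')$
at \eqref{eqn:loop} in the direction $\delta V$, and let
$\rho^2:=\sum_k\|\Pi^\perp(V_{d-1}\,\delta E_k)\|^2$. Then
\begin{align*}
|\delta V_2(1)-\delta V_1(1)|+|\delta V_2(-1)+\delta V_1(-1)|&\le C\rho\,,\\
\|\delta V\|&\le C\big(\rho+|\delta V_1(1)|+|\delta V_1(-1)|\big)\,.
\end{align*}
\end{lem}
\begin{pf}
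All expressions are seminorms on a finite-dimensional space. So it suffices to
show that each left-hand side vanishes when its right-hand side does. Let
$\rho=0$. Since $\deg V_{d-1}=d$, all $\delta E_k$ vanish.

Put $\psi:=\delta V_1$. From $\delta E_1=0$ we get
$\delta V_2=s\psi+V_1\psi'$, which proves the first claim. Inserting this into
$\delta E_{d-1}$ gives
\[
0=\delta E_{d-1}=-V_1\,\big((s^2-1)\psi''-2s\psi'+2\psi\big)\,.
\]
Thus $\psi$ is a linear combination of $s$ and $s^2+1$. If also
$\psi(\pm1)=0$, then $\psi=0$. The equations $\delta E_k=0$ then give
$\delta V_2=\dots=\delta V_{d-1}=0$. Finally,
$\delta E_0=(V_0\,\delta V_0)'=0$ and $V_0(1)=0$ give $\delta V_0=0$.
\end{pf}

\begin{thm}[Spurious minimizers below the threshold]\label{thm:traps}
There are $c_0,R>0$, depending only on $d$, such that the following holds for
problem \eqref{eqn:E} and all $N$.
\begin{enumerate}[(i)]
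\item For $\omega\le c_0h^4$ there are at least $2^N$ $R$-bounded strict local
minimizers $y_h$ with
\[
F(y_h)-F(y^\star)\ge\tfrac14\,,\qquad r(y_h)\le C\omega^2/h^4\le C\omega\,.
\]
\item For $\omega\le1$ the global minimizer is $R$-bounded, and every
stationary point has $\sqrt{r}\ge\omega/4$.
\end{enumerate}
\end{thm}
\begin{pf}
The global minimizer has $v=0$ and $w_k=0$. So (ii) follows from
Lemma~\ref{lem:bias}. We prove (i) in three steps.

\emph{Scaling.} As coordinates $\xi$ for $v$ we take the values of $V$ at $d+1$
equidistant points of each element, including its end points. The values at
$t=0$ and $t=1$ are multiplied by $\kappa^{-3/2}$. We drop $w_*$, eliminate the
$w_k$ by Lemma~\ref{lem:elim}, and multiply $F_\omega$ by $\omega/\kappa^5$.
With $\theta:=\omega/\kappa^4$ the result is
\begin{align*}
\Psi(\xi)&=\tfrac12|\cR(\xi)|^2+\theta\,\cC(\xi)\,,\\
\cC(\xi)&=\frac1{2\kappa}\Big((1+\omega)\|\dot v\|_\Omega^2+\omega\|v\|_\Omega^2
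+\sum_k(G_k,SG_k)_\Omega\Big)\,.
\end{align*}
The vector $\cR$ lists the coordinates at $t=0$ and $t=1$ and, for each
element, the coefficients of $\Pi^\perp(V_{d-1}E_k(V,V'))$ in an orthonormal
basis.

Each entry of $\cR$ is a polynomial with bounded coefficients in the
coordinates of one element. Each coordinate affects at most two elements, and
$S$ is bounded in the maximum norm. Hence $\|\nabla\cC\|_\infty$ and the
row-sum norm $\|\nabla^2\cC\|_\infty$ are bounded independently of $h$ and
$\omega$ as long as $\|\xi\|_\infty$ is bounded.

\emph{Linearization.} Choose a sign for each element, and let $\xi^0$ be given
by \eqref{eqn:loop}. Then $\cR(\xi^0)=0$. Put
$\bH:=\cR'(\xi^0)\tr\cR'(\xi^0)$, and let $\delta V$ be a continuous variation.
At a node between two elements $T$ and $T'$, Lemma~\ref{lem:rigid} gives
\[
\delta V_2-\delta V_1=\cO(\rho_T)\,,\qquad
\delta V_2+\delta V_1=\cO(\rho_{T'})\,.
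\]
Thus $\delta V_1=\cO(\rho_T+\rho_{T'})$ at this node. At $t=0$ and $t=1$ the
variation is bounded by entries of $\cR'(\xi^0)\,\delta\xi$. Summing the
squares of the second estimate of Lemma~\ref{lem:rigid}, we find that the
spectrum of $\bH$ lies in an interval $[\gamma_1,\gamma_2]\subset(0,\infty)$
that depends only on $d$.

The matrix $\bH$ is banded, so its inverse is also bounded in the row-sum norm
\cite{DMS84}. To see this directly, write
$\bH^{-1}=\gamma_2^{-1}\sum_{i\geq0}(I-\bH/\gamma_2)^i$. Each row of the $i$th
power has at most $C(i+1)$ non-zero entries and Euclidean norm at most
$(1-\gamma_1/\gamma_2)^i$.

\emph{Contraction.} We have $\|\nabla\Psi(\xi^0)\|_\infty\le C\theta$. For
$\|\xi-\xi^0\|_\infty\le\delta\le1$ we have
$\|\nabla^2\Psi(\xi)-\bH\|_\infty\le C(\delta+\theta)$. Hence, for small
$\theta$, the map $\xi\mapsto\xi-\bH^{-1}\nabla\Psi(\xi)$ is a contraction of a
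box of radius $C\theta$ around $\xi^0$. At its fixed point $\nabla^2\Psi$ is
positive definite, because the spectral norm of a symmetric matrix is at most
its row-sum norm.

This gives a strict local minimizer $y_h$, which is bounded by
Lemmas~\ref{lem:elim} and~\ref{lem:bias}. Different signs give different
minimizers. Since $\|V_0'\|^2+\|V_1'\|^2=4/3$ in \eqref{eqn:loop}, the gap is
at least $1/3-C\theta-4\omega$. Finally,
\[
r(y_h)\le\kappa^5|\cR(\xi)|^2+\omega\sum_k(G_k,SG_k)_\Omega+r_*
\le C\kappa^4\theta^2+C\omega^2\,.
\]
The claim follows for small $c_0$.
\end{pf}

\section{Convergence above the threshold}

Throughout this section we assume (A1) and (A2). We first construct a direction
of descent on one element. With it we show that stationary points cannot
oscillate within the elements. Convergence and its order then follow.

\paragraph{A direction of descent}
Let $\varrho(\sigma):=(1-\sigma^2)/2$. For a smooth function $p$ on $[-1,1]$
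define, componentwise,
\[
(\cK p)(s):=\int_{-1}^1\frac{p(s)-p(\sigma)}{s-\sigma}\,\varrho(\sigma)\dd\sigma
-s\,p(s)\,,\qquad\cM p:=p+(\cK p)'\,,
\]
and let
\[
D(p):=\frac12\int_{-1}^1\int_{-1}^1
\frac{|p(s)-p(\sigma)|^2}{(s-\sigma)^2}\,\varrho(\sigma)\dd\sigma\dd s\,.
\]
The integrand of $\cK$ is modelled on Schiffer's variation
$s\mapsto s+\epsilon/(s-\sigma)$ from conformal mapping \cite{Dur83}. The
weight is chosen so that $\cM p$ has mean zero.

\begin{lem}[Properties of $\cM$]\label{lem:M}
\leavevmode
\begin{enumerate}[(i)]
\item $\cM$ maps each $\cP_k$ into itself, $\cM1=0$ and $\cM s=-s$. For every
smooth $p$ we have $\int_{-1}^1\cM p\dd s=0$.
\item $(p,\cM p)=-D(p)$. If $\ell$ is smooth with
$\nabla^2\ell\succeq\alpha I$, then $(\nabla\ell(p),\cM p)\le-\alpha D(p)$.
\item For polynomials, $D(p)\ge\frac12\|p-\bar p\|^2$. If $p\perp\cP_2$, then
$D(p)\ge\frac43\|p\|^2$.
\item Let $U\in\cP_d$ and $u\in\cP_{d-1}$ be scalar, and let $\delta U$ be any
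antiderivative of $\cM U'$. Then
\[
\delta U\;u+U\,\cM u-(I+\cM)(Uu)\in\cP_{d-1}\,.
\]
\end{enumerate}
\end{lem}
\begin{pf}
(i) The operator $\cK$ raises the degree by at most one, with $\cK1=-s$ and
$\cK s=\frac23-s^2$. Moreover
\[
(\cK p)(1)=-\int_{-1}^1p(\sigma)\,\frac{1+\sigma}2\dd\sigma\,,\qquad
(\cK p)(-1)=\int_{-1}^1p(\sigma)\,\frac{1-\sigma}2\dd\sigma\,.
\]
The difference of these values is $-\int p$, so $\int\cM p=0$.

(ii) Differentiating under the integral gives
\[
(\cM p)(s)=-s\,p'(s)+\int_{-1}^1
\frac{p(\sigma)-p(s)-(\sigma-s)\,p'(s)}{(s-\sigma)^2}\,\varrho(\sigma)\dd\sigma\,.
\]
We apply this to $p$ and to $\ell\circ p$. The terms with $p'$ cancel in
$\cM(\ell\circ p)-\nabla\ell(p)\cdot\cM p$, which therefore equals
\[
\int_{-1}^1\frac{\ell(p(\sigma))-\ell(p(s))
-\nabla\ell(p(s))\cdot(p(\sigma)-p(s))}{(s-\sigma)^2}\,
\varrho(\sigma)\dd\sigma\,.
\]
The numerator is at least $\frac\alpha2|p(\sigma)-p(s)|^2$, with equality for
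$\ell=\frac12|\cdot|^2$ and $\alpha=1$. Now integrate over $s$ and use (i) for
$\ell\circ p$.

(iii) By symmetry we may replace $\varrho(\sigma)$ in $D$ by
$(2-s^2-\sigma^2)/4$. Since $1-s\sigma\ge|s-\sigma|$ on $[-1,1]^2$,
\[
2-s^2-\sigma^2=2(1-s\sigma)-(s-\sigma)^2\ge2|s-\sigma|-(s-\sigma)^2\,.
\]
It follows that
\[
D(p)\ge\frac12(p,\mathcal Tp)-\frac12\|p-\bar p\|^2\,,\qquad
(\mathcal Tp)(s):=\int_{-1}^1\frac{p(s)-p(\sigma)}{|s-\sigma|}\dd\sigma\,.
\]
The operator $\mathcal T$ is symmetric and maps $s^k$ to $2H_ks^k$ plus terms
of lower degree, where $H_k=1+\dots+1/k$. So the Legendre polynomials are its
eigenfunctions, with eigenvalues $2H_k$. This identity is due to Tuck
\cite{Tuc64}. The claims follow from $H_1-\frac12=\frac12$ and
$H_3-\frac12=\frac43$.

(iv) For $s>1$ let
$Q(s):=\int_{-1}^1\frac{\varrho(\sigma)}{s-\sigma}\dd\sigma-s$. For a
polynomial $p$ we have
$\cK p=Qp-\int_{-1}^1\frac{p(\sigma)\varrho(\sigma)}{s-\sigma}\dd\sigma$.
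Hence, as $s\to\infty$,
\[
\cM p=p+(Qp)'+\cO(s^{-2})\,,\qquad\delta U=U+QU'+\cO(1)\,.
\]
Consequently both $\delta U\,u+U\cM u$ and $(I+\cM)(Uu)$ equal
$2Uu+(QUu)'+\cO(s^{d-1})$. Their difference is a polynomial, so its degree is
at most $d-1$.
\end{pf}

\paragraph{Absence of oscillations}
For a stationary point $y$ we define the discrete multipliers
\[
\mu:=\Pi c(y)/\omega\,,\qquad\zeta:=\Pi^\perp c(y)/\omega\,,\qquad
\nu:=b(y)/\omega\,.
\]
Stationarity means that for all $\phi=(\phi_v,\phi_w)\in\cX_h$
\begin{align}\label{eqn:stat}
F'(y)\phi+\omega\langle y,\phi\rangle_\cX+(\mu+\zeta,\,c'(y)\phi)_\Omega
+\nu\cdot b'\phi=0\,.
\end{align}

\begin{lem}[A priori bounds]\label{lem:apriori}
For each $R$ there is $K_0$ such that every $R$-bounded stationary point with
$K_0h^4\le\omega\le1$ satisfies
\begin{align*}
\|\dot y-\overline{\dot y}\|_\infty&\le Ch\,,&
\|\zeta\|_\infty&\le Ch/\sqrt\omega\,,\\
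\|\mu\|_\infty&\le C\,,&
\|\mu-\bar\mu\|_\infty&\le C\big(h+h^2/\sqrt\omega\big)\,.
\end{align*}
\end{lem}
\begin{pf}
Put $\Gamma:=1+\|\mu\|_\infty$. A large $K_0$ also makes $h$ small.

\emph{Step 1: expansion on one element.} Fix $T$. Write
$p=(u,p_w):=\dot y|_T$ and $U(s):=\int_0^sp$, so that $y=y(t_T)+\kappa U$. Let
\[
o:=|p-\bar p|_T\,,\qquad\eta:=h^2(o+h)\,.
\]
Denote by $A_T$, $A_y$, $A_t$ the values of $A$ and its derivatives at
$(y(t_T),t_T)$. Taylor's formula gives
\[
g=A_T\hat u+\kappa W+g_2\,,\qquad W:=(A_yU+A_ts)\,\hat u\,,\qquad
g_2=\cO(h^2)\,.
\]
We have $U=\bar ps+\cO(o)$ and $u=\bar u+\cO(o)$. Hence $W=\beta s+\cO(o)$ with
a bounded constant vector $\beta$. Up to $\cO(h^3)$, the remainder $g_2$ is
$\kappa^2$ times a quadratic form in $(U,s)$ applied to $\hat u$, so
$g_2\in\cP_2+\cO(\eta)$. With $Z:=-\kappa\,\Pi^\perp W$ and $d\ge3$ we obtain
\begin{align}
\omega\zeta&=Z+\cO(\eta)\,,\label{eqn:high}\\
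p_w-A_T\hat u&=\omega\mu+\kappa\beta s+\cO(ho+h^2)\,.\label{eqn:low}
\end{align}
The error term in \eqref{eqn:low} lies in $\cP_{d-1}$, because all other terms
do.

\emph{Step 2: the test function.} Let $\phi=\phi^1+\phi^2$ be supported in $T$,
with
\[
\dot\phi^1=\cM p\,,\qquad\dot\phi^2=(0,\kappa\beta s)\,.
\]
Both derivatives have mean zero, so $\phi\in\cX_h$ and $b'\phi=0$. We have
$\phi^1=\kappa\,\delta U$ with $(\delta U)'=\cM U'$. Further,
$\dot\phi^1=\cO(o)$, $\phi^1=\cO(ho)$ and $\phi^2=\cO(h^2)$. Expanding $A$ as
before gives
\begin{align*}
c'(y)\phi^1&=\cM(p_w-A_T\hat u)-\kappa\,\delta W+\cO(h^2o)\,,\\
\delta W&:=(A_y\,\delta U)\,\hat u+(A_yU+A_ts)\,\cM\hat u=\cO(o)\,.
\end{align*}
Since $\partial_wg$ is constant on $T$ up to $\cO(o+h)$, we also have
\[
c'(y)\phi^2=\kappa\beta s+p_2+\cO(\eta)\qquad
\text{with }p_2\in\cP_2\,,\ p_2=\cO(h^2)\,.
\]
Lemma~\ref{lem:M}(iv) applies to every product in $W$. For the factor $s$ we
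use the antiderivative $0$ of $\cM1=0$. Thus
$\delta W-(I+\cM)W\in\cP_{d-1}$. Using Lemma~\ref{lem:M}(i) and
\eqref{eqn:low}, we arrive at
\begin{align}
\Pi^\perp c'(y)\phi&=\Pi^\perp(I+\cM)Z+\cO(\eta)\,,\label{eqn:varhigh}\\
c'(y)\phi&=\omega\,\cM\mu+\cO(ho+h^2)\,.\label{eqn:varlow}
\end{align}
In \eqref{eqn:varlow} the term $\kappa\beta s$ from $\phi^2$ has cancelled
$\cM(\kappa\beta s)$.

\emph{Step 3: descent.} The polynomial $Z$ has degree at most $2d-1$ and is
orthogonal to $\cP_2$. So Lemma~\ref{lem:M}(ii),(iii) give
$(Z,(I+\cM)Z)\le-\frac13\|Z\|^2$. By \eqref{eqn:high} and
\eqref{eqn:varhigh}, for some constant $\gamma>0$,
\[
(\zeta,c'(y)\phi)\le\frac1\omega\Big(-\frac13\|Z\|^2+C\eta\|Z\|+C\eta^2\Big)
\le-\gamma\,\omega\,|\zeta|_T^2+\frac{C\eta^2}\omega\,.
\]
By \eqref{eqn:varlow},
\[
(\mu,c'(y)\phi)\le-\omega D(\mu)+C\,\Gamma\,(ho+h^2)\,.
\]
For the cost we apply Lemma~\ref{lem:M}(ii) with $\ell:=f(\cdot,y(t_T),t_T)$
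and obtain
\[
\kappa^{-1}F'(y)\phi\le-\alpha D(u)+C(ho+h^2)\,.
\]
Also $\kappa^{-1}\langle y,\phi\rangle_\cX\le C(ho+h^2)$, because
$(p,\cM p)\le0$ and $(p_w,s)=\cO(o)$.

By \eqref{eqn:low} and Lemma~\ref{lem:M}(iii) we have
$o^2\le C\big(D(u)+\omega D(\mu)+h^2\big)$. Inserting these estimates into
\eqref{eqn:stat} yields
\[
o^2+\omega|\zeta|_T^2\le C\,\frac{h^4}\omega\,(o^2+h^2)+C\,\Gamma\,(ho+h^2)\,.
\]
For large $K_0$ the term with $o^2$ on the right can be absorbed. Hence, on
every element,
\begin{align}\label{eqn:osc}
o+\sqrt\omega\,|\zeta|_T\le C\,\Gamma h\,.
\end{align}

\emph{Step 4: the multiplier.} Let $\chi\in\cP_{d-1}^{\,m}$ on $T$ be extended
by zero, and let $\psi:=\int_0^t\chi$. Then \eqref{eqn:stat} with
$\phi=(0,\psi)$ reads
\[
(\mu+\omega\dot w,\chi)_\Omega
=\big((\partial_wg)\tr(\mu+\zeta)-\partial_wf-\omega w,\ \psi\big)_\Omega\,.
\]
The function $\psi$ is bounded by $h|\chi|_T$. It vanishes to the left of $T$
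and is constant to the right of $T$. On each element
$\partial_wg\in\cP_{d-1}+\cO(h)$ by (A2), and $\zeta\perp\cP_{d-1}$. So the
term with $\zeta$ is at most $Ch^2\|\zeta\|_\infty|\chi|_T$. The choice
$\chi=\mu|_T$ gives
\[
|\mu|_T\le C\Big(1+h\sum_{T'\ge T}|\mu|_{T'}+h\|\zeta\|_\infty\Big)\,,
\]
where the sum is over $T$ and the elements to its right. Gronwall's inequality
and \eqref{eqn:osc} give $\Gamma\le C(1+\Gamma/\sqrt{K_0})$. Thus
$\Gamma\le C$ for large $K_0$, which proves the first three bounds.

For $\chi=(\mu-\bar\mu)|_T$ the function $\psi$ is supported in $T$. This gives
$|\mu-\bar\mu|_T\le C(\omega o+h+h\|\zeta\|_\infty)$, which is the last bound.
\end{pf}

\paragraph{Convergence result}
We can now pass to the limit. The rate below has the form of Babu\v{s}ka's
estimate for penalty methods \cite{Bab73}. What is new is that it holds for
every bounded stationary point.

\begin{thm}[Convergence of all bounded stationary points]\label{thm:conv}
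Assume (A1), (A2) and $d\ge3$, and let $R>0$.
\begin{enumerate}[(i)]
\item Every sequence of $R$-bounded stationary points with
$K_0h^4\le\omega\to0$ has a subsequence that converges in $W^{1,\infty}$ to a
KKT point of \eqref{eqn:OCP}.
\item Suppose that there are only finitely many $R$-bounded KKT points and that
all of them are regular. Then there are $K,\omega_0>0$ such that, for
$Kh^4\le\omega\le\omega_0$, each $R$-bounded stationary point $y_h$ has a KKT
point $y^\star$ with
\begin{align*}
\|y_h-y^\star\|_\cX&\le C\big(\omega+h^d/\sqrt\omega\big)\,,\\
|F(y_h)-F(y^\star)|+\sqrt{r(y_h)}&\le C\big(\omega+h^{2d}/\omega\big)\,.
\end{align*}
\end{enumerate}
\end{thm}
\begin{pf}
(i) Let $\phi$ be continuous and piecewise affine. By
Lemma~\ref{lem:apriori}, on each element $u_h=\bar u_h+\cO(h)$, and $y_h$ is
affine up to $\cO(h^2)$. With $n_T:=|\phi|_T+|\dot\phi|_T$ it follows that
\[
c'(y_h)\phi\in\cP_0+\cO(h\,n_T)\qquad\text{and}\qquad
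c'(y_h)\phi\in\cP_{d-1}+\cO(h^2n_T)\,.
\]
We test the first relation with $\mu-\bar\mu$ and the second with $\zeta$.
Since $h^2\|\zeta\|_\infty\le Ch$, equation \eqref{eqn:stat} gives
\begin{align}\label{eqn:AK}
\big|F'(y_h)\phi+(\bar\mu,c'(y_h)\phi)_\Omega+\nu\cdot b'\phi\big|
\le C(h+\omega)\,\|\phi\|_{W^{1,1}}\,.
\end{align}
Globally affine $\phi$ show that $\nu$ is bounded.

The coefficient of $\dot\phi$ in \eqref{eqn:AK} is
$P:=\big(\partial_uf-(\partial_ug)\tr\bar\mu,\ \bar\mu\big)$. It is bounded and
elementwise constant up to $\cO(h)$. The coefficient of $\phi$ is bounded too.
Take $\dot\phi$ equal to $e_i/h$ on one element, $-e_i/h$ on another and zero
elsewhere, where $e_i$ is a unit vector and $\phi(0)=0$. We obtain
\[
|P(t)-P(t')|\le C\big(|t-t'|+h+\omega\big)\,.
\]
By the Arzel\`a--Ascoli argument, $y_h$ and $P$ converge uniformly along a
subsequence, and $\nu$ converges. Then $\bar\mu$ converges uniformly. So does
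$\partial_uf(u_h,y_h,t)$, because $\partial_ug$ does not depend on $u$. By
(A1), $u_h$ converges uniformly.

The residuals $c(y_h)=\omega(\mu+\zeta)$ and $b(y_h)=\omega\nu$ tend to zero
uniformly. Hence $\dot w_h$ converges uniformly, and the limit $y^\star$ is
feasible. Inserting nodal interpolants of smooth functions into \eqref{eqn:AK}
shows that $y^\star$ is a KKT point, with $\bar\mu\to\lambda^\star$.

(ii) Fix one of the KKT points $y^\star$, and let $\omega\geq Kh^4$ with
$K\geq K_0$. We prove the estimates when $K$ is large and
\[
\epsilon:=\|y_h-y^\star\|_{W^{1,\infty}}+\|\bar\mu-\lambda^\star\|_\infty
+\omega+h
\]
is small. This suffices, since otherwise (i) applied to a sequence of
counterexamples with $\omega\to0$ would give a contradiction.

Because $y^\star$ is regular and $B'(y^\star)$ is onto, there is $\gamma>0$
with
\begin{align}\label{eqn:coerc}
L''(y^\star)[\phi,\phi]+C\,\|B'(y^\star)\phi\|_\cY^2\ge\gamma\|\phi\|_\cX^2
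\qquad\forall\phi\in\cX\,.
\end{align}
Choose a smooth $\tilde y$ with $B'(y^\star)\tilde y=\Lambda^\star$. Let
$\hat y\in\cX_h$ interpolate $y^\star+\omega\tilde y$, with error $\cO(h^d)$ in
$W^{1,\infty}$. Then $B(\hat y)=\omega\Lambda^\star+\cO(\omega^2+h^d)$. Put
\[
e:=y_h-\hat y\,,\qquad\Delta:=(\mu+\zeta,\nu)-\Lambda^\star\,,\qquad
q:=c(\hat y)-c(y_h)+c'(y_h)e\,.
\]
Since $b$ is affine,
\begin{align}\label{eqn:Be}
B'(y_h)e=\omega\Delta+(q,0)+\cO(\omega^2+h^d)\qquad\text{in }\cY\,.
\end{align}

The remainder $q$ is a weighted average, along the segment from $y_h$ to
$\hat y$, of
\[
c''[e,e]=-(\partial_y^2A[e,e])\,\hat u-2\,(\partial_yA\,e)\,(0,\dot e_v)\,.
\]
Thus $\|q\|_{L^1}\le C\|e\|_\cX^2$ and $\|q\|_\Omega\le C\epsilon\|e\|_\cX$.
Freezing $e$ and the derivatives of $A$ at $t_T$ shows that
$q\in\cP_{d-1}+\cO\big(h(|e|_T+|\dot e|_T)^2\big)$ on each element. With
Lemma~\ref{lem:apriori} we get
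\begin{align*}
|(\mu+\zeta-\lambda^\star,q)_\Omega|
&\le C\big(\|\mu-\lambda^\star\|_\infty+h\|\zeta\|_\infty\big)\|e\|_\cX^2\\
&\le C\big(\epsilon+K^{-1/2}\big)\|e\|_\cX^2\,.
\end{align*}

Equation \eqref{eqn:stat} with $\phi=e$ reads
\[
L'(y_h)e+\langle\Delta,B'(y_h)e\rangle_\cY+\omega\langle y_h,e\rangle_\cX=0\,.
\]
From $L'(y^\star)=0$ and \eqref{eqn:Be} we have
\begin{align*}
L'(y_h)e&\ge L''(y^\star)[e,e]-C\epsilon\|e\|_\cX^2-C(\omega+h^d)\|e\|_\cX\,,\\
\langle\Delta,B'(y_h)e\rangle_\cY&\ge\omega\|\Delta\|_\cY^2
-C(\epsilon+K^{-1/2})\|e\|_\cX^2-C(\omega^2+h^d)\|\Delta\|_\cY\,,\\
\|B'(y^\star)e\|_\cY&\le\omega\|\Delta\|_\cY+C\epsilon\|e\|_\cX
+C(\omega^2+h^d)\,.
\end{align*}
The constants do not depend on $K$. We combine these estimates with
\eqref{eqn:coerc} and Young's inequality. For large $K$ and small $\epsilon$
the result is
\[
\|e\|_\cX^2+\omega\|\Delta\|_\cY^2\le C\big(\omega^2+h^{2d}/\omega\big)\,.
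\]
This gives the first claim, and also
$\sqrt{r(y_h)}=\omega\|\Lambda^\star+\Delta\|_\cY\le C(\omega+h^d)$. The second
claim follows from $2h^d\le\omega+h^{2d}/\omega$ and
\[
F(y_h)-F(y^\star)=L(y_h)-L(y^\star)-\langle\Lambda^\star,B(y_h)\rangle_\cY\,,
\]
where $L(y_h)-L(y^\star)=\cO(\|y_h-y^\star\|_\cX^2)$.
\end{pf}

\paragraph{The order barrier}
The upper and lower bounds match.

\begin{thm}[The best order is four]\label{thm:barrier}
Let $d\ge4$.
\begin{enumerate}[(i)]
\item Under the assumptions of Theorem~\ref{thm:conv}(ii), let $\omega=Kh^4$
and let $h$ be small. Then every $R$-bounded local minimizer $y_h$ has a
regular KKT point $y^\star$ with
\[
|F(y_h)-F(y^\star)|+\sqrt{r(y_h)}\le Ch^4\,.
\]
For $d\ge6$ also $\|y_h-y^\star\|_\cX\le Ch^4$.
\item Problem \eqref{eqn:E} satisfies these assumptions. There are
$\gamma,R>0$ such that for every $h$ and every $0<\omega\le1$ it has an
$R$-bounded local minimizer with
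\[
\max\big\{F(y_h)-F(y^\star),\,\sqrt{r(y_h)}\big\}\ge\gamma h^4\,,\qquad
\|y_h-y^\star\|_\cX\ge\gamma h^4\,.
\]
\end{enumerate}
\end{thm}
\begin{pf}
Part (i) is Theorem~\ref{thm:conv}(ii). For (ii) and $\omega\le c_0h^4$ take a
minimizer from Theorem~\ref{thm:traps}(i), whose control has norm bounded away
from zero. For $\omega>c_0h^4$ take the global minimizer and use
$\omega/4\le\sqrt{r_*}\le C\|w_*\|_{H^1}$.
\end{pf}

For $d\ge9$ and small $h$ the choice $\omega=h^{d/2}$ falls under
Theorem~\ref{thm:traps}(i). In \eqref{eqn:E} the cost is bounded below, the
cost and the constraints are locally Lipschitz on $\cX$, and the solution is
zero. So the assertion of \cite{N17} about every local minimizer does not hold
as stated. (We read the condition on $r$ in \cite{N17} as local Lipschitz
continuity of the residual.) For $4\le d\le7$ and the problems of
Theorem~\ref{thm:conv}(ii), the same choice gives the order $d/2$ for the gap
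and for $\sqrt r$ at all bounded stationary points.

\section{Implementation}

In \cite{N17,NK20} the integrals in $F_\omega$ are replaced by Gauss--Legendre
quadrature with $2d$ points per element. This does not remove the spurious
minimizers. We enlarge \eqref{eqn:E} by taking the states
\begin{align}\label{eqn:Eq}
\dot w_{jk}=v_jE_k(v,u)\,,\quad w_{jk}(0)=0\qquad
(1\le j\le d-1\,,\ 0\le k\le d-1)
\end{align}
in place of the $w_k$. The problem still satisfies (A1) and (A2), and
$y^\star=0$ is still its only KKT point.

\begin{cor}[Lower bound with quadrature]
Let $d\ge5$, and evaluate $F_\omega$ with a fixed Gauss--Legendre rule of at
least $2d$ points per element. Then Theorem~\ref{thm:traps} and
Theorem~\ref{thm:barrier}(ii) hold for the enlarged problem, where $F$ and $r$
in the conclusions are the exact integrals.
\end{cor}
\begin{pf}
The right-hand sides $G$ in \eqref{eqn:Eq} have degree at most $3d-1$, and the
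rule is exact up to degree $4d-1$. So the only change in the reduced functional
is that $\|\Pi^\perp G\|^2$ is replaced by its quadrature value. It suffices to
check Lemma~\ref{lem:rigid} with $\rho$ defined accordingly. The bound on the
exact residual then follows from $\|\xi-\xi^0\|_\infty\le C\theta$ as before.

Let $\rho=0$ and fix $k$. Then $V_j\,\delta E_k$ agrees at the quadrature
points with some $p_j\in\cP_{d-1}$. Since $V_{j+1}=sV_j$, the polynomial
$p_{j+1}-sp_j$ has at least $2d$ zeros and hence vanishes. Thus
$p_{d-1}=s^{d-2}p_1$, and $p_1\in\cP_1$.

Suppose that $\deg\delta E_k\le d+2$. Then $V_1\,\delta E_k-p_1$ has degree at
most $d+4<2d$, so it vanishes. As $\deg V_1=2$, we get $\delta E_k=0$. The
degree bound holds for $k=0,1,d-1$. As in Lemma~\ref{lem:rigid}, this shows
that $\delta V_1$ is quadratic, and then the degree bound holds for all $k$. So
all $\delta E_k$ vanish, and the rest of that proof is unchanged.
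\end{pf}

The constrained form of the program in \cite[Section~5]{N17} adds variables
that are determined by the residuals. It therefore has the same local
minimizers.

\section{Conclusion}

For the control-affine problems considered here, a guarantee for all bounded
local minimizers holds down to $\omega\sim h^4$ and no further, whatever the
degree $d\ge3$. Any higher order must come from selecting a particular local
minimizer. Without the affine structure no penalty parameter suffices in
general.

Several questions remain. Theorem~\ref{thm:conv} is proved for exact
integration, a common uniform mesh, and problems without inequality or
algebraic constraints. We do not know whether the exponent four survives
without these restrictions. Our examples have a number of states that grows
with $d$, so systems of small fixed dimension might allow a smaller $\omega$.
Finally, Theorem~\ref{thm:conv} suggests solving first with $\omega=Kh^4$ and
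then decreasing $\omega$. We have not proved that such a continuation stays on
the correct branch.

\end{document}
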